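# Stochastic Gradient MCMC with Optimal Dependence on Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed implementations of stochastic gradient MCMC (SG-MCMC) use gradients that arrive up to $\tau$ iterations late. Chen, Ding, Li, Zhang and Carin (2016) bounded the extra bias by $O(\tau h)$ and the extra mean squared error (MSE) by $O(\tau^2h^2)$, where $h$ is the step size. Under these bounds, adding workers speeds up only the variance. We show that, with the same workers and the same $L$ gradient evaluations, the two terms can be lowered to $O(\tau/L)$ and $O(\tau^2/L^2)$. The server treats its stale trajectory as a draft, verifies it when the late gradients arrive, and rolls back when needed. Bias and MSE then enjoy a linear speedup for polynomially many workers, with no convexity assumption. We also prove that no sampler improves the new terms in the worst case, and that the uncorrected sampler does have bias of order $\tau h$.

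## 1 Introduction

Bayesian learning from large datasets relies on samplers that read only a minibatch in each iteration, such as stochastic gradient Langevin dynamics (SGLD) [1] and stochastic gradient Hamiltonian Monte Carlo (SGHMC) [2]. To go faster, a server can hand the gradient computations to $W$ asynchronous workers. Each gradient is then *stale* on arrival, typically by $\tau\approx W$ iterations.

Chen et al. [3] analyzed the sampler that substitutes stale gradients for fresh ones, called S$^2$G-MCMC. Let $\bar\phi$ be the posterior average of a test function $\phi$, and let $\hat\phi_L$ be its average over $L$ iterations. For a scheme of order $K$, their main theorems state that

$$
|\mathbb E\hat\phi_L-\bar\phi|=O\Big(\frac1{Lh}+\tau h+h^K\Big),\qquad
\mathbb E(\hat\phi_L-\bar\phi)^2=O\Big(\frac1{Lh}+\tau^2h^2+h^{2K}\Big).
$$

Both $L$ and $\tau$ grow in proportion to $W$, so the optimized bounds gain nothing from more workers.

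In this paper we replace $\tau h$ by $\tau/L$ in both bounds, and we keep the staleness-free variance bound of [3]. The new term is smaller by the factor $Lh$, which must be large for the bounds to be useful. Only the server's rule changes. For $K=1$, $1\le\tau\le L$ and the best step size, the rates are as follows.

| Sampler | Bias | MSE |
|---|---|---|
| No staleness | $L^{-1/2}$ | $L^{-2/3}$ |
| One chain [3] | $(\tau/L)^{1/2}$ | $(\tau/L)^{2/3}$ |
| Best number of chains [3] | $(\tau/L)^{1/2}$ | $L^{-2/3}+\tau/L$ |
| **This paper** (Theorem 2) | $L^{-1/2}+\tau/L$ | $L^{-2/3}+(\tau/L)^2$ |
| **Worst-case lower bound** (Theorem 7) | $\tau/L$ | $(\tau/L)^2$ |

The upper bounds rest on an exact simulation result. The server can produce $M$ iterates with exactly the law of the delay-free chain in $O(M+\tau+\tau Mh)$ expected iterations.

**Related Work.** Later analyses of stale samplers retain a term of order $\tau h$ [4] or use a step size that shrinks polynomially with $\tau$ [5]. In stochastic optimization, delay is known to cost only an additive term of order $\tau/L$ [6, 7]. Our bounds are a counterpart for posterior averages.

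Our tools come from parallel sampling. The verification rule is the *block verification* of Sun et al. [8], which Soen et al. [9] adapted to Gaussian transitions. Neither the rule nor its exactness is new here. Drafts built from old evaluations of the target appear in [10, 11], and [11] explains the advantage of testing whole sequences. Kosmala et al. [12] pipeline speculative Langevin steps using a separate draft model. Picard iteration [13, 14, 15] approximates Langevin paths at a logarithmic overhead, and we use it in Section 3.3. To our knowledge, none of these works gives the cost bound, error bounds or lower bound proved below.

Other sampler designs reach higher accuracy under isoperimetry and light-tailed gradient noise [16]. We address a different question: how much staleness must add to the error of a given SG-MCMC scheme.

## 2 Stochastic Gradient MCMC

Let $U$ be the negative log-posterior on $\mathbb R^d$, and let $G(\theta,\xi)$ be the estimate of $\nabla U(\theta)$ from a minibatch $\xi$. Fix $h\in(0,1]$, $B>0$ and an initial state $x_0$, and put $\eta=h/(2B)$. We consider samplers of the form

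$$
g_l=G(\Theta(x_l),\xi_l),\qquad u_l=\zeta_l-\sqrt\eta\,g_l,\qquad x_{l+1}=\Phi(x_l,u_l). \tag{1}
$$

The minibatches $\xi_l$ and the noises $\zeta_l\sim\mathcal N(0,I_d)$ are independent i.i.d. sequences. The measurable maps $\Theta$ and $\Phi$ do not involve the data. We call $u_l$ the *input* and (1) the *fresh chain*.

SGLD has $B=1$, $x=\theta$ and $\Phi(\theta,u)=\theta+\sqrt{2h}\,u$. SGHMC with friction $B$ and the Euler integrator has $x=(\theta,q)$, with updates $q'=(1-Bh)q+\sqrt{2Bh}\,u$ and $\theta'=\theta+hq'$. In both cases $\Theta(x)=\theta$. The symmetric splitting integrator of [17] fits (1) with $\Theta(x)=\theta+hq/2$.

For the fresh chain write $\hat\phi_M=\frac1M\sum_{l=1}^M\phi(x_l)$. Our starting point is the case $\tau=0$ of the theorems of [3].

**Assumption 1.** There are constants $D$ and $K\ge1$ such that, for all $M\ge1$,

$$
|\mathbb E\hat\phi_M-\bar\phi|\le D\Big(\frac1{Mh}+h^K\Big),\qquad
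\mathbb E(\hat\phi_M-\bar\phi)^2\le D\Big(\frac1{Mh}+h^{2K}\Big). \tag{2}
$$

Bounds of this form are derived from the Poisson equation in [17, 18, 19]. Here $K$ is the order of the whole scheme, minibatch noise included. The usual case is $K=1$.

## 3 Verified Stochastic Gradient MCMC with Stale Gradients

### 3.1 The verified sampler

Put $n=\tau+1$. In each iteration $t$ the server sends one request $(\theta,\xi)$ to a worker. Staleness at most $\tau$ means that the answer $G(\theta,\xi)$ is available at the start of iteration $t+n$. The arrival order is otherwise arbitrary and may depend on the requests.

A late gradient tells the server which transition it should have used at an earlier state. Algorithm 1 uses this information to decide how much of a draft to *commit*. Its parameter $m$ counts refinement sweeps. The main theorem takes $m=0$, in which case the draft is the S$^2$G-MCMC recursion with constant staleness $n$.

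**Algorithm 1 (one cycle).** The cycle starts from the last committed state $x_s$ and the committed gradients $g_{s-n},\dots,g_{s-1}$, where $g_l=0$ for $l<0$.

1. *Draw.* For $0\le k<n$, draw $(\xi'_k,\zeta'_k)$ and set $g^{(-1)}_k=g_{s+k-n}$.
2. *Draft.* For $j=0,\dots,m$, start at $y^{(j)}_0=x_s$. For $0\le k<n$, request $g^{(j)}_k=G(\Theta(y^{(j)}_k),\xi'_k)$ and set
$$y^{(j)}_{k+1}=\Phi\big(y^{(j)}_k,\ \zeta'_k-\sqrt\eta\,g^{(j-1)}_k\big).$$
3. *Weigh.* Let $a_k=g^{(m-1)}_k$ and $u'_k=\zeta'_k-\sqrt\eta\,a_k$. Let $\tilde p_k$ and $p_k$ be the densities of $\mathcal N(-\sqrt\eta\,a_k,I)$ and $\mathcal N(-\sqrt\eta\,g^{(m)}_k,I)$. Set $w_0=1$ and
$$w_{k+1}=\min\Big\{1,\ w_k\frac{p_k(u'_k)}{\tilde p_k(u'_k)}\Big\},\qquad r_k=\int(w_kp_k-\tilde p_k)_+ .$$
4. *Test.* Toss independent coins with head probabilities $\alpha_k=r_k/(r_k+1-w_k)$ for $k<n$ and $\alpha_n=w_n$, reading $0/0$ as $1$. Let $J$ be the last index showing heads. It exists because $\alpha_0=1$.
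5. *Commit.* If $J=n$, the cycle is *accepted*: commit $u'_0,\dots,u'_{n-1}$. Otherwise it is *rejected*: commit $u'_0,\dots,u'_{J-1}$ and one more input drawn from $(w_Jp_J-\tilde p_J)_+/r_J$. Apply $\Phi$ to these inputs to get the new states, and record the corresponding $g^{(m)}_k$ as committed gradients.

The densities $p_k$ and $\tilde p_k$ differ along one direction only, so $r_k$ and the residual draw reduce to one-dimensional Gaussian computations. When $m=0$, the server starts the next draft without waiting for the verdict. Appendix A gives the schedule.

**The estimator.** Given a budget of $L$ iterations, the server interleaves $S$ independent chains, serving them in turn. Each chain runs Algorithm 1 with $n'=\lceil n/S\rceil$ in place of $n$. A chain reports the average of $\phi$ over its first $M$ committed states, or $\phi(x_0)$ if it has not finished in time. The mean of the $S$ reports is denoted $\hat\phi^{\rm V}_L$. The proofs specify $S$ and $M$.

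### 3.2 Convergence analysis

**Exactness and cost.** We begin with one chain and no deadline.

**Theorem 1.** *For every $m$, the committed states have the law of the fresh chain. For $m=0$, the number $N$ of iterations needed to commit $M$ states satisfies*

$$
\mathbb EN\le(M+2n)(1+4\sqrt\varepsilon)^2,\qquad
\varepsilon=\frac{nh}{2B}\cdot\frac1M\sum_{l<M}\mathbb E\|g_l-g_{l-n}\|^2,
$$

*where the last expectation is taken along the fresh chain.*

If the gradients have bounded second moments, then $\varepsilon=O(nh)$. When $nh\to0$ and $n/M\to0$, each exact sample therefore costs $1+o(1)$ gradient evaluations. No stability of the stale recursion is required.

**Bias and MSE.** To meet a fixed budget, we also apply the delay-free MSE bound to the size of the gradient.

**Assumption 2.** There is a function $v$ with $\|G(\Theta(x),\xi)\|^2\le v(x)$ for all $x,\xi$, and the second bound in (2) holds for $v$. Write $\Gamma_v=v(x_0)+\bar v+1$.

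This is automatic for bounded gradients, for instance on a torus, because $v$ can be constant. For a finite dataset with Lipschitz gradients, as in [3], it only asks that (2) hold for $\|x\|^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $Lh\ge1$. For every $\tau\ge0$, the verified sampler with $m=0$, $S=\lceil nh\rceil$ and a suitable $M$ uses at most $L$ iterations and satisfies*

$$
\text{Bias:}\quad|\mathbb E\hat\phi^{\rm V}_L-\bar\phi|\le D_1\Big(\frac1{Lh}+\frac\tau L+h^K\Big),
$$

$$
\text{MSE:}\quad\mathbb E(\hat\phi^{\rm V}_L-\bar\phi)^2\le D_2\Big(\frac1{Lh}+\frac{\tau^2}{L^2}+h^{2K}\Big).
$$

*The constants depend only on $D$, $B$, $\Gamma_v$ and $|\phi(x_0)-\bar\phi|$.*

If $nh\le1$, there is a single chain and $\tau/L\le1/(Lh)$. Staleness then drops out of both bounds.

**Variance.** The improvement does not affect the order of the variance.

**Theorem 3.** *In the setting of Theorem 2, $\operatorname{Var}(\hat\phi^{\rm V}_L)\le D_3\big(\frac1{Lh}+h^{2K}\big)$, where $D_3$ depends on the same quantities.*

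Substituting $h=L^{-1/(K+1)}$ and $h=L^{-1/(2K+1)}$, respectively, gives the following rates.

**Corollary 4.** *If Assumptions 1 and 2 hold uniformly for small $h$, the verified sampler attains bias $O(L^{-K/(K+1)}+\tau/L)$ and MSE $O(L^{-2K/(2K+1)}+\tau^2/L^2)$.*

The remaining staleness term reflects only the initial transient of the chains, so burn-in can reduce it further.

**Corollary 5.** *In the setting of Theorem 2, suppose also that $v$ is constant, $\phi$ is bounded, and $|\mathbb E\phi(x_l)-\bar\phi|\le D(e^{-\gamma lh}+h^K)$ for all $l$ and some $\gamma>0$. If each chain discards its first $\lfloor M/2\rfloor$ states, then $\tau/L$ and $\tau^2/L^2$ in Theorem 2 can both be replaced by $e^{-cL/n}$. The constants, including $c>0$, now depend also on $\gamma$ and $\sup|\phi|$.*

### 3.3 Extension to high dimension, and optimality

The constants above grow polynomially with the size of the gradient, and hence with the dimension. Refinement sweeps make this dependence logarithmic. They also allow us to replace Assumption 2 by the following.

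**Assumption 3.**

1. Each $G(\cdot,\xi)$ is $\beta$-Lipschitz, with $0<\beta h\le B$.
2. The fresh chain satisfies $\frac1M\sum_{l<M}\mathbb E\|g_l\|^2\le\Gamma$ for all $M$.
3. Any two runs of $\Phi$ from a common state, with inputs $u_i$ and $\tilde u_i$, satisfy $\|\Theta(x_k)-\Theta(\tilde x_k)\|\le2\sqrt\eta\sum_{i<k}\|u_i-\tilde u_i\|$.

Item 3 holds for SGLD. It holds for Euler SGHMC with $Bh\le1$, because $h\sqrt{2Bh}\sum_{j\ge0}(1-Bh)^j=2\sqrt\eta$.

**Theorem 6.** *Let Assumptions 1 and 3 hold, and put $\ell=1+\log(L(1+\Gamma/B))$. Suppose $Lh\ge\ell$ and $L\ge60\ell n$. With $m=\lceil12\ell\rceil$ and suitable $S$ and $M$,*

$$
|\mathbb E\hat\phi^{\rm V}_L-\bar\phi|\le D_4\Big(\frac\ell{Lh}+\frac{\beta n}{BL}+h^K\Big),\qquad
\mathbb E(\hat\phi^{\rm V}_L-\bar\phi)^2\le D_4\Big(\frac\ell{Lh}+\frac{\beta^2n^2}{B^2L^2}+h^{2K}\Big),
$$

*where $D_4$ depends only on $D$ and $|\phi(x_0)-\bar\phi|$.*

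For the converse, a *sampler* is any randomized algorithm that makes $L$ gradient requests and then outputs a probability measure, such as a weighted list of points. Each answer is withheld for $n$ iterations, and all answers are revealed before the output is chosen. The sampler does not see $\phi$. Its estimate $\hat\phi$ is the integral of $\phi$ against its output.

**Theorem 7.** *There are universal constants $\beta\ge1$ and $D$ with the following property. Fix $K\ge1$, $L\ge n$, $h\le1/\beta$ and any sampler. There are a smooth potential $U$ in dimension $O(L^3)$, with exact gradients, and a smooth test function with values in $[0,1]$, such that:*

1. *SGLD started at $0$ satisfies Assumptions 1 and 3 with these $\beta$ and $D$, and with $\Gamma=O(L^4h^{-2K-1})$;*
2. *the sampler has $|\mathbb E\hat\phi-\bar\phi|\ge n/(8L)$ and $\mathbb E(\hat\phi-\bar\phi)^2\ge n^2/(64L^2)$.*

On these instances $D_4$ is universal and $\ell=O(1+K\log(L/h))$. Theorem 6 is therefore tight up to a universal constant whenever its staleness terms dominate. This is a worst-case statement over models of growing dimension, so it is consistent with Corollary 5. We do not claim that the delay-free terms are optimal among all samplers.

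## 4 Applications to Distributed SG-MCMC Systems

**Workers of comparable speed.** Take $K=1$, $n\asymp W$ and $L=W\bar L$, where $\bar L$ is the number of gradients per worker. Splitting the workers among $S$ uncorrected chains gives, by [3, Theorem 6], bounds of order

$$
\frac S{Lh}+\frac{Wh}S\quad\text{(bias)},\qquad
\frac1{Lh}+\Big(\frac S{Lh}\Big)^2+\Big(\frac{Wh}S\Big)^2\quad\text{(MSE)}.
$$

For every $W$, $S$ and $h$, these are at least $\bar L^{-1/2}$ and $\bar L^{-1}$. Corollary 4 gives instead

$$
(W\bar L)^{-1/2}+\bar L^{-1}\quad\text{(bias)},\qquad (W\bar L)^{-2/3}+\bar L^{-2}\quad\text{(MSE)}.
$$

The speedup is linear up to $W\asymp\bar L$ for the bias and up to $W\asymp\bar L^2$ for the MSE. Under Corollary 5, the MSE speedup stays linear for exponentially many workers, $W\le e^{c'\bar L}$ with some $c'>0$.

**Arbitrary delays.** Suppose now that in each iteration an arbitrary worker reports and receives a new request. Some workers may never report. The server can cope by duplicating outstanding requests.

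**Corollary 8.** *Let Assumptions 1 and 2 hold, and let $Lh\ge4$. With $W$ workers and no bound on the delays, the conclusions of Theorems 2 and 3 hold with $\tau$ replaced by $W(1+\log W)$.*

## 5 A Gaussian Example

We report no numerical experiments. A Gaussian model shows analytically that no sharper analysis of the uncorrected chain could give Theorem 2.

**Proposition 9.** *Let $U(\theta)=\theta^2/2$ and $\phi(\theta)=\theta^2$. The stale chain $\theta_{l+1}=\theta_l-h\theta_{l-\tau}+\sqrt{2h}\,\zeta_l$, with $\theta_l=0$ for $l\le0$, satisfies $\limsup_{L\to\infty}(\mathbb E\hat\phi_L-\bar\phi)\ge\tau h$.*

For fixed $\tau$ and $h$, its error thus retains a staleness term however long it runs. The staleness term in Theorem 2 tends to zero.

## 6 Conclusion

A server that verifies its stale steps pays $\tau/L$ in bias and $\tau^2/L^2$ in MSE, and these orders are optimal in the worst case. The linear speedup found in [3] for the variance therefore extends to both measures of accuracy. We leave open whether the logarithms in Theorem 6 and Corollary 8 are needed.

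---

# Supplementary Material

## A The schedule of the server

Suppose a cycle starts in iteration $t$. Request $k$ of sweep $j$ is sent in iteration $t+jn+k$. It needs only $g^{(j-1)}_i$ for $i<k$, and these are available by then. All answers of the cycle are in by iteration $t+(m+2)n-1$. A cycle thus costs at most $(m+2)n$ iterations.

For $m=0$, the server uses iterations $t+n,\dots,t+2n-1$ to send the requests of the next cycle, presuming that the current one will be accepted. Under that presumption, request $k$ needs only the end point of the current draft and the answers to its requests $0,\dots,k-1$. These are available. If the current cycle is rejected, the server discards this work and starts the next cycle in iteration $t+2n$.

A verdict never uses the next cycle's random numbers. The committed sequence is therefore the same as when cycles run one after another, whatever the arrival order.

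Let $N_c$ be the number of cycles needed to commit $M$ states. Let $N_r$ be the number of rejected cycles that end at an index at most $M$. An accepted cycle commits $n$ states, so

$$
N_c\le\lceil M/n\rceil+N_r,\qquad N\le(m+2)nN_c,\qquad N\le n(N_c+N_r+1)\ \text{ if }m=0. \tag{3}
$$

## B Proof of Theorem 1

Fix the committed history at the start of a cycle. For every $j$, the gradient $g^{(j)}_k$ is a function of $(\xi'_i)_{i\le k}$ and $(u'_i)_{i<k}$. This follows by induction on $k$, since $\zeta'_k=u'_k+\sqrt\eta\,a_k$. Given the minibatches, $p_k$ and $\tilde p_k$ are therefore transition densities indexed by the earlier inputs. The draft follows $\tilde p_k$, and the fresh chain follows $p_k$.

For any sequence of inputs, define $Z_k=\prod_{i<k}p_i(u_i)/\tilde p_i(u_i)$ and $Z_k^*=\max_{0\le i\le k}Z_i$. We first restate the exactness of block verification [8] in terms of a stopping time.

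**Lemma 10.** *The committed inputs and the verdict of a cycle have the following law. Draw $u_k\sim p_k$ successively, and draw an independent $Y\sim\mathrm{Exp}(1)$. Stop and reject after $k$ steps if $k\le n$ is the first index with $\log Z_k>Y$. If there is no such index, accept after $n$ steps.*

*Proof.* Condition on the minibatches. We claim that $\mathbb P(J\ge k\mid u'_{<k})=w_k$. This holds for $k=n$. If it holds for $k+1$, then

$$
\mathbb P(J\ge k+1\mid u'_{<k})=\int\min\{\tilde p_k,w_kp_k\}=w_k-r_k .
$$

Given $u'_{<k}$, coin $k$ is independent of the later coins. Hence $\mathbb P(J=k\mid u'_{<k})=\alpha_k(1-w_k+r_k)=r_k$, which proves the claim.

Induction also gives $w_k=Z_k/Z_k^*$, a formula noted in equivalent form in [20]. Rejection with committed inputs $u_0,\dots,u_k$ therefore has density

$$
\Big(\prod_{i<k}\tilde p_i(u_i)\Big)\big(w_kp_k(u_k)-\tilde p_k(u_k)\big)_+
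=\Big(\prod_{i\le k}p_i(u_i)\Big)\Big(\frac1{Z^*_k}-\frac1{Z^*_{k+1}}\Big).
$$

Acceptance has density $w_n\prod_{i<n}\tilde p_i(u_i)=\prod_{i<n}p_i(u_i)/Z_n^*$. Since $\mathbb P(Y\ge\log z)=1/z$ for $z\ge1$, these are the densities of the stated experiment. ∎

**A representation on the fresh chain.** Take a fresh chain and, independently of it, i.i.d. $\mathrm{Exp}(1)$ variables $Y_0,Y_1,\dots$. For a starting index $s$, let $a_{s,k}$ be the function $a_k$ evaluated on the fresh chain's minibatches and inputs from $s$ onward. Put $\delta_{s,k}=\sqrt\eta\,(a_{s,k}-g_{s+k})$. Then $\log Z_k$ equals

$$
\Lambda_{s,k}=\sum_{j<k}\Big(\langle\delta_{s,j},\zeta_{s+j}\rangle+\tfrac12\|\delta_{s,j}\|^2\Big),
$$

and $\delta_{s,j}$ is determined before $\zeta_{s+j}$ is drawn.

Set $s_0=0$. Let $s_{i+1}-s_i$ be the first $k\le n$ with $\Lambda_{s_i,k}>Y_i$, or $n$ if there is none. Given $Y_0,\dots,Y_{i-1}$, the index $s_i$ is a bounded stopping time. So $Y_i$, the shifted sequence $(\xi_{s_i+k},\zeta_{s_i+k})_{k\ge0}$ and the record of the first $i$ cycles are independent, and the first two have their original laws.

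By Lemma 10 and induction on $i$, this construction has the same joint law of committed states, gradients and verdicts as the algorithm. This proves the first claim of Theorem 1. We work in this representation from now on.

For $s_i<M$, define

$$
k_i=\min\{s_{i+1},M\}-s_i,\qquad Q_i=\sum_{j<k_i}\|\delta_{s_i,j}\|^2,\qquad Q=\sum_{i:\,s_i<M}Q_i .
$$

For $m=0$ we have $a_{s,k}=g_{s+k-n}$. In that case $Q$ does not depend on where the cycles end, and it equals

$$
Q^\circ:=\eta\sum_{l<M}\|g_l-g_{l-n}\|^2\le4\eta\sum_{l<M}\|g_l\|^2. \tag{4}
$$

**Lemma 11.** *Let $V=\mathbb EQ$ and $\nu=\lceil M/n\rceil$.*

*(a) $\mathbb EN_r\le5V+4\sqrt{V\nu}$.*

*(b) For $\bar Q\ge0$ and any integer $k>2M/n+200\bar Q$, we have $\mathbb P(N_c>k)\le e^{-k/8}+\mathbb P(Q>\bar Q)$.*

*Proof.* (a) Assume $V<\infty$. On $\{s_i<M\}$ define

$$
A_i=\max_{0\le k\le\min\{n,M-s_i\}}\Lambda_{s_i,k},\qquad
X_i=\max_{0\le k\le k_i}\Big|\sum_{j<k}\langle\delta_{s_i,j},\zeta_{s_i+j}\rangle\Big| ,
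$$

and set $A_i=X_i=Q_i=0$ elsewhere. Cycle $i$ counts toward $N_r$ exactly when $Y_i<A_i$. Since $Y_i$ is independent of $A_i$,

$$
\mathbb P(Y_i<A_i)=\mathbb E(1-e^{-A_i})=\mathbb E\min\{Y_i,A_i\}.
$$

If $Y_i<A_i$, then $\Lambda_{s_i,k_i}>Y_i$. Otherwise $k_i=\min\{n,M-s_i\}$. In both cases,

$$
\min\{Y_i,A_i\}\le\max_{k\le k_i}\Lambda_{s_i,k}\le X_i+Q_i/2 .
$$

Each rejection is thus charged only to committed steps.

Doob's inequality gives $\mathbb EX_i^2\le4\mathbb EQ_i$, and at most $N_c$ of the $X_i$ are nonzero. By Cauchy–Schwarz and (3),

$$
\mathbb EN_r\le\frac V2+2\sqrt{V(\nu+\mathbb EN_r)}\le\frac V2+2\sqrt{V\nu}+2V+\frac12\mathbb EN_r .
$$

Since $N_r\le M$, we may rearrange to obtain (a).

(b) Let $I_i$ indicate that cycle $i$ is rejected, ends by index $M$, and has $Q_i\le1/100$. On the whole window $k\le n$, consider the martingale $\sum_{j<k}\langle\delta_{s_i,j},\zeta_{s_i+j}\rangle$, stopped just before $\sum_j\|\delta_{s_i,j}\|^2$ would exceed $1/100$. Its maximal absolute value $X'_i$ does not involve $Y_i$. By Doob's inequality, its mean given the earlier cycles is at most $1/5$.

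The event $I_i=1$ forces $Y_i<X'_i+1/200$. Its conditional probability is therefore at most $1/5+1/200<1/4$. The Azuma–Hoeffding inequality gives $\mathbb P(\sum_{i<k}I_i\ge k/2)\le e^{-k/8}$.

Now suppose $N_c>k$ and $Q\le\bar Q$. The first $k$ cycles end before $M$. At most $M/n$ of them are accepted, and at most $100\bar Q$ have $Q_i>1/100$. Hence more than $k/2$ have $I_i=1$. ∎

*Proof of the cost bound.* By (4), $V=M\varepsilon/n\le\nu\varepsilon$. Lemma 11(a) and (3) give

$$
\mathbb EN\le n\nu(1+8\sqrt\varepsilon+10\varepsilon)+n\le(M+2n)(1+4\sqrt\varepsilon)^2 .\qquad∎
$$

## C Proof of Theorems 2 and 3

Write $e_M=\frac1{Mh}+h^{2K}$ and $c_0=|\phi(x_0)-\bar\phi|$. Missing the deadline may be correlated with the samples. The next lemma accounts for this.

**Lemma 12.** *Suppose Assumption 1 holds and each chain misses the deadline with probability at most $D'e_M$. Then*

$$
|\mathbb E\hat\phi^{\rm V}_L-\bar\phi|\le C\Big(\frac1{Mh}+h^K\Big),\qquad
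\operatorname{Var}(\hat\phi^{\rm V}_L)\le\frac{Ce_M}S,
$$

*where $C$ depends only on $D$, $D'$ and $c_0$.*

*Proof.* Let $H$ be the report of one chain and $\mathcal A$ the event that it is late. Continue the chain past the deadline to define $\hat\phi_M$. By Theorem 1, this average satisfies (2). Moreover,

$$
H-\bar\phi=(\hat\phi_M-\bar\phi)-(\hat\phi_M-\bar\phi)1_{\mathcal A}+(\phi(x_0)-\bar\phi)1_{\mathcal A}.
$$

Using Cauchy–Schwarz on the middle term,

$$
|\mathbb EH-\bar\phi|\le D\Big(\frac1{Mh}+h^K\Big)+(\sqrt{DD'}+c_0D')e_M .
$$

Also $\mathbb E(H-\bar\phi)^2\le(D+c_0^2D')e_M$. Each chain follows the fixed schedule of Appendix A with its own random numbers, so the $S$ reports are i.i.d. ∎

*Proof of the theorems.* Let $c_1=4+1600\Gamma_v/B$. If $L<2c_1n$, output $\phi(x_0)$. Its variance is zero and its error is $c_0\le2c_0c_1n/L$. This suffices, because $n/L\le\tau/L+1/(Lh)$ and $Lh\ge1$.

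Otherwise take $M=\lfloor L/(2c_1S)\rfloor$. Since $nh\le S\le n$, we have

$$
M\ge\frac L{4c_1S},\qquad n'\le\frac{2n}S,\qquad n'\eta\le\frac1B .
$$

Apply Lemma 11(b) to one chain, with $n'$ in place of $n$ and with

$$
\bar Q=4\eta M\Gamma_v,\qquad k=\lfloor2M/n'+200\bar Q\rfloor+1 .
$$

If $N_c\le k$, then by (3) the number of its own iterations that the chain uses is at most

$$
2n'k\le c_1M+2n'\le\frac L{2S}+\frac{4n}S\le\frac LS ,
$$

so it finishes in time.

By (4), $Q\le4\eta M(v(x_0)+\hat v_M)$. Assumption 2 and Chebyshev's inequality then give

$$
\mathbb P(Q>\bar Q)\le\mathbb P(\hat v_M>\bar v+1)\le De_M .
$$

In addition, $e^{-k/8}\le e^{-25\bar Q}\le B/(Mh)$. Lemma 12 thus applies with $D'=D+B$. Finally, since $S\le nh+1$,

$$
\frac1{Mh}\le4c_1\Big(\frac1{Lh}+\frac nL\Big),\qquad\frac1{SMh}\le\frac{4c_1}{Lh}. \tag{5}
$$

These give the bias and variance bounds. The MSE is the variance plus the squared bias, and $(Lh)^{-2}\le(Lh)^{-1}$. ∎

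*Proof of Corollary 5.* The case $L<2c_1n$ is again immediate. Otherwise, since $v$ is constant, $Q\le\bar Q$ always holds. A chain is then late with probability at most $e^{-25\bar Q}\le e^{-50Mh/B}$. The bias of its report is at most

$$
D(e^{-\gamma Mh/2}+h^K)+2\sup|\phi|\,e^{-50Mh/B}.
$$

With $M_0=\lfloor M/2\rfloor$, the retained average is $(M\hat\phi_M-M_0\hat\phi_{M_0})/(M-M_0)$. By (2) and the triangle inequality, its MSE is at most $16De_M$, so the variance bound is unchanged in order. By (5), $Mh\ge\min\{Lh,L/n\}/(8c_1)$. The claim follows because $e^{-cLh}=O(1/(Lh))$. ∎

## D Proof of Theorem 6

We need a form of the usual Picard estimate [13, 14] whose right side involves only the fresh chain.

**Lemma 13.** *Under Assumption 3, $Q\le e^{10\kappa-2m}Q^\circ$, where $\kappa=\beta nh/B$.*

*Proof.* Fix a cycle of the representation and its first $k=k_i$ steps. Reconstruct its sweeps from the inputs, as in Appendix B. Define vectors in $\mathbb R^k$ by

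$$
\Delta^{(j)}_t=\|g^{(j)}_t-g^{(j-1)}_t\|,\qquad\Delta^\circ_t=\|g^{(m)}_t-g^{(-1)}_t\| .
$$

The cycle contributes $\eta\|\Delta^{(m)}\|^2$ to $Q$ and $\eta\|\Delta^\circ\|^2$ to $Q^\circ$.

Let $T$ be the strictly lower triangular matrix with all entries below the diagonal equal to $2\beta\eta=\kappa/n$. Assumption 3 gives $\Delta^{(j)}\le T\Delta^{(j-1)}$ entrywise for $j\ge1$. Every row and column sum of $T^j$ is at most $\binom nj(\kappa/n)^j$, so $\|T^j\|\le\kappa^j/j!$.

Put $\sigma=\sum_{j=0}^m\Delta^{(j)}$. We have $\Delta^{(0)}\le\Delta^\circ+\sum_{j\ge1}\Delta^{(j)}$ and $\sum_{j\ge1}\Delta^{(j)}\le T\sigma$. Thus $\sigma\le\Delta^\circ+2T\sigma$. Iterating, and using that $T$ is nilpotent, gives $\|\sigma\|\le e^{2\kappa}\|\Delta^\circ\|$. Since $\kappa^m/m!\le e^{e\kappa-m}$,

$$
\|\Delta^{(m)}\|\le\|T^m\|\,\|\sigma\|\le e^{5\kappa-m}\|\Delta^\circ\| .
$$

Square and sum over the cycles. ∎

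*Proof of the theorem.* Take $S=\lceil\beta nh/(B\ell)\rceil$ and $M=\lfloor L/(30\ell S)\rfloor$. Then $S\le n$ and $M\ge L/(60\ell S)$. For each chain, $\kappa=\beta n'h/B\le\ell+1\le2\ell$.

By (4), $\mathbb EQ^\circ\le2L\Gamma/B\le e^\ell$. Lemma 13 gives $V\le e^{-3\ell}\le L^{-3}$. By Lemma 11(a),

$$
\mathbb P(N_r\ge1)\le9/L\le9e_M .
$$

If $N_r=0$, then (3) bounds the chain's cost by

$$
15\ell(M+n')\le\frac L{2S}+\frac{30\ell n}S\le\frac LS .
$$

Lemma 12 therefore applies with $D'=9$. The theorem follows from

$$
\frac1{Mh}\le60\Big(\frac\ell{Lh}+\frac{\beta n}{BL}\Big),\qquad\frac1{SMh}\le\frac{60\ell}{Lh},\qquad\frac\ell{Lh}\le1 .\qquad∎
$$

## E Proof of Theorem 7

We adapt the rotated chain construction of Carmon et al. [21]. Parallel lower bounds for stationary points appear in [22], and the passage to sampling by rescaling follows the idea of [23]. The additional task here is to verify (2) with a universal constant.

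**Step 1: the potential.** Let $R=\lceil L/n\rceil+1$, so that $R\le3L/n$. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $z\in\mathbb R^R$, with $z_0=1$, put

$$
f(z)=\sum_{i=1}^R\Big[-\Psi(z_{i-1})\Big(\frac\pi2+\arctan z_i\Big)+\int_{-\infty}^{-z_i}\Psi(t)\,dt\Big].
$$

Then $f(0)\le0$ and $f\ge-\pi R$. The first partial derivatives are bounded by a universal constant. So is the norm of the Hessian, which is tridiagonal. We use two further properties.

- **(P1)** On the open set where $|z_i|<\frac12$ for all $i\ge j$, the function $f$ does not depend on $z_{j+1},\dots,z_R$.
- **(P2)** If $j\ge1$ is the first index with $z_j<1$, then $\partial_jf(z)\le-(1+z_j^2)^{-1}-\Psi(-z_j)\le-\frac12$.

Let $b=1+4\sup\|\nabla f\|=O(\sqrt R)$ and $d=R+\lceil32b^2R(L+1)\rceil=O(L^3)$. Define $\Pi:\mathbb R^d\to\mathbb R^d$ by

$$
\Pi(y)=b\,\varrho\Big(\frac{\|y\|}b\Big)\frac y{\|y\|},\qquad\varrho(t)=\int_0^t\big(1-\Psi(s/2)\big)\,ds .
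$$

This smooth map is the identity on $\|y\|\le b$. It is $1$-Lipschitz, satisfies $\|\Pi\|\le2b$, and has second derivative $O(1/b)$ uniformly in $d$.

For a matrix $\Omega$ with orthonormal columns $\omega_1,\dots,\omega_R$, set

$$
F(y)=f(\Omega^\top\Pi(y))+\frac{\|y\|^2}8,\qquad U(\theta)=\lambda^2F(\theta/\lambda),\qquad\lambda^2=256\beta dh^{-2K}.
$$

Here $\beta\ge1$ is a universal bound on $\|\nabla^2F\|$, which exists by the chain rule and the choice of $b$. It also bounds $\|\nabla^2U\|$. The test function is $\phi=\chi/R$, where

$$
\chi(\theta)=\Psi\big(16\|\nabla F(\theta/\lambda)\|^2\big)\le32\|\nabla F(\theta/\lambda)\|^2 .
$$

We claim that

$$
\langle\omega_R,\Pi(y)\rangle<1\quad\Longrightarrow\quad\chi(\lambda y)=1. \tag{6}
$$

If $\|y\|\le b$, then (P2) gives an index $j$ with $\langle\omega_j,\nabla F(y)\rangle\le-\frac12+\frac14$. If $\|y\|>b$, then $\|\nabla F(y)\|\ge b/4-\sup\|\nabla f\|=\frac14$. In both cases $\|\nabla F(y)\|\ge\frac14$, which proves (6).

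**Step 2: the fresh chain satisfies the assumptions.** Let $y_l=\theta_l/\lambda$. Smoothness and $\beta h\le1$ give

$$
\mathbb EF(y_{l+1})\le\mathbb EF(y_l)-\frac h2\,\mathbb E\|\nabla F(y_l)\|^2+\frac{\beta hd}{\lambda^2}.
$$

Summing, and using $F(0)-\inf F\le\pi R$, we get

$$
\sum_{l<M}\mathbb E\|\nabla F(y_l)\|^2\le\frac{2\pi R}h+\frac{Mh^{2K}}{128}. \tag{7}
$$

Hence Assumption 3 holds with $\Gamma=\lambda^2(2\pi R/h+1)=O(L^4h^{-2K-1})$.

Applying (7) with $M+1$ gives $\mathbb E\hat\chi_M\le64\pi R/(Mh)+h^{2K}/2$. Under the posterior, integration by parts gives $\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U\le\beta d$. So $\bar\chi\le h^{2K}/8\le1/8$, and

$$
\mathbb E|\hat\phi_M-\bar\phi|\le\frac{\mathbb E\hat\chi_M+\bar\chi}R\le\frac{64\pi}{Mh}+h^{2K}.
$$

Since $|\hat\phi_M-\bar\phi|\le1$, both bounds in (2) hold with $D=64\pi$.

**Step 3: a delayed sampler does not find $\omega_R$.** Draw $\Omega$ uniformly at random. Split the requests into rounds $1,\dots,R-1$ of at most $n$ consecutive iterations. A request depends only on answers from earlier rounds. Round $R$ consists of one point drawn from the sampler's output.

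Consider a fictitious run in which round $j$ is answered with $\omega_{j+1},\dots,\omega_R$ replaced by zero. A point $\lambda y$ of round $j$ then depends only on $\omega_1,\dots,\omega_{j-1}$ and the sampler's randomness. Given these, each $\omega_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-R$. By Chebyshev's inequality,

$$
\mathbb P\Big(|\langle\omega_i,\Pi(y)\rangle|\ge\tfrac12\Big)\le\frac{16b^2}{d-R}.
$$

There are at most $(L+1)R$ pairs of a point and an index. With probability at least $\frac12$, none of these events occurs.

In that case (P1) shows that the true and fictitious potentials agree near every requested point. By induction on the rounds, the two runs coincide. By (6), the point of round $R$ has $\chi=1$.

Some fixed $\Omega$ therefore has $\mathbb E\hat\phi\ge1/(2R)$, and for it

$$
\mathbb E\hat\phi-\bar\phi\ge\frac1R\Big(\frac12-\frac18\Big)\ge\frac n{8L}.
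$$

The MSE is at least the square of the bias. ∎

## F Proof of Corollary 8

We use a load-balancing argument from fault-tolerant computation [24]. Let $n=\lceil W(1+\log W)\rceil$. Process the requests of the verified sampler in consecutive batches of $n$. Each batch depends only on answers from earlier batches.

Give each reporting worker an unanswered request of the current batch that is held by the fewest workers. Duplicates carry the same minibatch and return the same answer, so the schedule cannot affect the output.

Consider the request that is answered when $j$ requests of the batch remain. At its last assignment, at least $j$ requests were unanswered. It then had at most $\lfloor(W-1)/j\rfloor$ other holders, and these include every worker that had received it before. The batch therefore takes at most

$$
\sum_{j=1}^n\Big(1+\Big\lfloor\frac{W-1}j\Big\rfloor\Big)\le n+W(1+\log W)\le2n
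$$

iterations.

If $L\ge2n$, the server completes $L'=n\lfloor L/(2n)\rfloor\ge L/4$ iterations of a system with staleness $n-1$. Theorems 2 and 3 apply with budget $L'$. If $L<2n$, the output $\phi(x_0)$ satisfies the bounds. ∎

## G Proof of Proposition 9

Let $\mu_l=\mathbb E\theta_l^2$. For $l\ge\tau$, the increment $\theta_l-\theta_{l-\tau}$ is the sum of $\sqrt{2h}\sum_{j=l-\tau}^{l-1}\zeta_j$ and a drift term independent of it. Its second moment is thus at least $2\tau h$, which means that

$$
2\,\mathbb E[\theta_l\theta_{l-\tau}]\le\mu_l+\mu_{l-\tau}-2\tau h .
$$

Squaring the recursion gives

$$
\mu_{l+1}-\mu_l\ge2h(1+\tau h)-h(\mu_l+\mu_{l-\tau}).
$$

Summing over $\tau\le l<L$ yields

$$
\mu_L\ge2h\big[(1+\tau h)(L-\tau)-L\,\mathbb E\hat\phi_L\big].
$$

If $\limsup\mathbb E\hat\phi_L<1+\tau h$, then $\mu_L$ grows at least linearly. This forces $\mathbb E\hat\phi_L\to\infty$, a contradiction. Since $\bar\phi=1$, the proposition follows. ∎
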